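\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\bf Covariate-Balanced Randomization under Pure Differential Privacy: Dimension-Free Batch and Sequential Designs with Exact Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters often use covariates to balance the treatment groups. When the covariates are confidential, the assignments themselves can disclose them. We study how much balance is possible when the whole assignment vector must satisfy pure $\epsilon$-differential privacy, for $\epsilon\le1$ and $n$ subjects with covariates in the unit ball of $\R^d$. We measure imbalance by the largest mean square, over directions, of the difference between the two groups' covariate totals. For large $n$ and $\epsilon\ge n^{-1/3}$, we show that the optimal worst-case imbalance has order $\min(d,\log n)/\epsilon^2$. Thus, privately balancing high-dimensional covariates is much cheaper than privately releasing their sum. For subjects who must be assigned on arrival, we construct a purely private design with imbalance $O\{(\log n)^5/\epsilon^2\}$ in every dimension. Under $\epsilon^2/2$-concentrated privacy and in the same range of $n$ and $\epsilon$, the optimal sequential order is $(\log n)^2/\epsilon^2$, and a linear-time design attains it. Finally, we give an exact test of Fisher's sharp null that protects both covariates and bounded outcomes. Under local alternatives and regularity conditions, it has the limiting power of a perfectly balanced non-private experiment when $n\epsilon^2/\log n\to\infty$. The purely private designs are explicit, but we do not know how to sample them in polynomial time.
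\end{abstract}

\section{Introduction}

The Fisher randomization test (FRT) draws its validity from the assignment mechanism, and much of its power as well. Experimenters therefore choose mechanisms that balance prognostic covariates. Examples include stratification, minimization (Pocock and Simon, 1975), rerandomization (Morgan and Rubin, 2012), and the Gram--Schmidt walk design (Harshaw et al., 2024). The last of these bounds the variance of the usual effect estimator by the loss of a ridge regression of outcomes on covariates, however many covariates there are.

Sun and Reiter (2025) develop FRTs that satisfy pure differential privacy (DP) in completely randomized experiments with binary outcomes. They treat the assignments as public, and they name rerandomization and design-adaptive privacy mechanisms as directions for research. Under complete randomization, public assignments reveal nothing about the subjects. Under a balanced design, they can reveal a great deal. Suppose that the arms differ by at most one subject within each stratum. If the subjects known to an adversary show a difference of two in some stratum, then the one remaining subject belongs to that stratum. No noise added at the analysis stage can undo this disclosure. A private FRT for a balanced experiment with visible assignments needs a private design.

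One might expect pure DP to make such designs useless in high dimensions. Releasing a sum of unit vectors in $\R^d$ under $\epsilon$-DP requires mean squared error of order $d/\epsilon^2$ per direction when $n$ is large (Hardt and Talwar, 2010), and a design seems to need an estimate of the imbalance in order to correct it.

We show that this expectation is wrong. We take $\epsilon\le1$ and covariates in the Euclidean unit ball. Our main construction is a rerandomization scheme with a trimmed balance criterion (Section \ref{sec:trim}). It satisfies pure $\epsilon$-DP, and it has a ridge regression guarantee with penalty of order $(\log n)/\epsilon^2$ in every dimension. Trimming makes privacy immediate. The substance of the result is that, for every covariate matrix, trimming leaves the distribution of the assignments almost unchanged. We then combine trimming with a new biased coin to obtain private designs for sequential enrollment (Section \ref{sec:seq}), and we construct an exact private FRT (Section \ref{sec:frt}). Table \ref{tab} summarizes the rates. The first two rows are sharp, and the third leaves a logarithmic gap.

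\begin{table}[t]
\centering
\caption{Order of $\epsilon^2$ times the optimal imbalance \eqref{eq:V}, for large $n$ and $n^{-1/3}\le\epsilon\le1$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Enrollment & Privacy & Lower bound & Upper bound\\
\midrule
Batch & $\epsilon$-DP, or $(\epsilon,\delta)$-DP with $\delta\le1/n$ & $\min(d,\log n)$ & $\min(d,\log n)$\\
Sequential & $\epsilon^2/2$-zCDP & $(\log n)^2$ & $(\log n)^2$\\
Sequential & $\epsilon$-DP & $(\log n)^2$ & $(\log n)^5$\\
\bottomrule
\end{tabular}
\end{table}

The closest work on privacy that we know of has other targets. Zhou et al.\ (2026) privatize the allocation probabilities of an adaptive Neyman design. Dupr\'e la Tour (2026) studies discrepancy minimization with privacy for single entries of the input matrix, whereas we protect a subject's whole covariate vector. Kim and Schrab (2025) privatize permutation tests, whose resampling scheme does not depend on the data. Without privacy, Guo et al.\ (2026) obtain subgaussian balance from an Ising model. Our Lemma \ref{lem:gauss} is a statement of the same kind, which we prove directly in the form we need. Our sequential design builds on the self-balancing walk (Alweiss et al., 2021; Arbour et al., 2022) and the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

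Section \ref{sec:back} fixes notation. Sections \ref{sec:batch} and \ref{sec:seq} treat batch and sequential designs, and Section \ref{sec:frt} treats testing. Section \ref{sec:disc} discusses limitations. All proofs appear in the supplementary material that follows the references.

\section{Background}\label{sec:back}

Section \ref{sec:designs} describes designs and our measure of balance, and Section \ref{sec:dp} lists the facts about DP that we use. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $J=\lfloor\log_2n\rfloor+1$. The symbols $c$, $C$, $C_0$, $C_1$, $C_2$ and $n_0$ denote positive absolute constants. Only $c$ and $C$ may change from line to line.

\subsection{Covariate-balanced Designs}\label{sec:designs}

Subject $i$ has a fixed covariate vector $x_i\in\R^d$ with $\|x_i\|\le1$, and fixed potential outcomes $Y_i(1),Y_i(0)\in[0,1]$. Let $X$ be the $d\times n$ matrix with columns $x_i$. We write $z_i=1$ for treatment and $z_i=-1$ for control. A \emph{design} $P$ assigns to each $X$ a distribution $P_X$ on $\{-1,1\}^n$. It is \emph{symmetric} if $P_X(z)=P_X(-z)$. It is \emph{sequential} if, for each $t$, the law of $(z_1,\dots,z_t)$ depends only on $x_1,\dots,x_t$.

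The difference between the covariate totals of the arms is $S=Xz$. The imbalance of a design is
\begin{equation}\label{eq:V}
V(P)=\sup_X\ \sup_{\|\beta\|\le1}\ \E_{P_X}(\beta\cdot S)^2 .
\end{equation}
Independent coin flips have $V=n$. The Gram--Schmidt walk design with a fixed robustness parameter below one has $V=O(1)$.

Let $\mu_i=\{Y_i(1)+Y_i(0)\}/2$, $\tau_i=Y_i(1)-Y_i(0)$ and $\tau=\sum_i\tau_i/n$. The observed outcome is $Y_i^{\rm obs}=\mu_i+z_i\tau_i/2$. The Horvitz--Thompson estimator is
\[
\hat\tau=\frac2n\,z\cdot Y^{\rm obs}=\tau+\frac2n\,z\cdot\mu ,
\]
which is unbiased under symmetric designs. Like Harshaw et al.\ (2024), we bound its variance through the ridge loss
\[
L_\lambda(y)=\min_{\beta\in\R^d}\left\{\|y-X^\top\beta\|^2+\lambda\|\beta\|^2\right\}
=y^\top(I+X^\top X/\lambda)^{-1}y .
\]
We have $L_\lambda(y)\le\|y\|^2$ and $L_\lambda(X^\top\beta)\le\lambda\|\beta\|^2$. Hence a bound $\E(y\cdot z)^2\le\kappa L_\lambda(y)$ for all $X$ and $y$ has two consequences. The variance of $\hat\tau$ never exceeds $\kappa$ times its variance under coin flips, and $V\le\kappa\lambda$.

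\subsection{Differential Privacy}\label{sec:dp}

Two datasets are neighbors if they differ in one subject's record. A mechanism satisfies $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors obey $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$. The case $\delta=0$ is pure $\epsilon$-DP (Dwork et al., 2006). A mechanism satisfies $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for every $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $P$ and $P'$ is at most $\rho\alpha$. For a design, the record is $x_i$ and the output is the entire vector $z$, including $z_i$.

The parameters of pure DP and of zCDP add under adaptive composition, and post-processing preserves both guarantees. We also use the following facts from Bun and Steinke (2016). An $\epsilon$-DP mechanism satisfies $\epsilon^2/2$-zCDP. Under $\rho$-zCDP, the Kullback--Leibler (KL) divergence between $P$ and $P'$ is at most $\rho$. Adding $N(0,\sigma^2I)$ noise to a statistic with Euclidean sensitivity $s$ satisfies $s^2/(2\sigma^2)$-zCDP.

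Finally, suppose that one record changes a score by at most $s$ at every possible output. Then sampling in proportion to the exponential of the score satisfies $2s$-DP. This is the exponential mechanism (McSherry and Talwar, 2007).

\section{DP Designs for Batch Enrollment}\label{sec:batch}

In this section all covariates are available before anyone is assigned. Our reference design is \emph{Gaussian rerandomization}, which flips $n$ fair coins and accepts the result with probability $k_\lambda(S)$. Its law is
\[
G_X(z)\propto k_\lambda(Xz),\qquad k_\lambda(s)=\exp\{-\|s\|^2/(2\lambda)\}.
\]
One subject can change the exponent by order $n/\lambda$, so the exponential mechanism gives no useful guarantee for $G$. Both of our modifications start from the identity
\begin{equation}\label{eq:dual}
\frac{\|S\|^2}{2\lambda}=\max_{\theta\in\R^d}\Big\{\sum_{i=1}^nz_i\,\theta\cdot x_i-\frac\lambda2\|\theta\|^2\Big\}.
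\end{equation}

\subsection{A Direct Approach}

The simplest repair restricts \eqref{eq:dual} to $\|\theta\|\le\epsilon/4$. Let $H^\circ(z)$ be the restricted maximum, and let $P^\circ_X(z)\propto\exp\{-H^\circ(z)\}$. Theorem \ref{thm:direct} shows that this design has the rate familiar from additive noise.

\begin{theorem}\label{thm:direct}
Let $0<\epsilon\le1$ and $\lambda=16C_1d/\epsilon^2$. Then $P^\circ$ satisfies $\epsilon$-DP and $V(P^\circ)\le Cd/\epsilon^2$.
\end{theorem}

This bound offers nothing over coin flips once $d$ exceeds $n\epsilon^2$. The restriction on $\|\theta\|$ guards against a subject whose covariate points along $\theta$. In high dimensions, there is typically no such subject in the study.

\subsection{Trimmed Rerandomization}\label{sec:trim}

We instead leave $\theta$ free and charge a fixed penalty for each subject on whom it is large. For $\gamma>0$, define
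\begin{equation}\label{eq:Q}
\psi(u)=\begin{cases}u,&|u|\le\gamma,\\-7\gamma,&|u|>\gamma,\end{cases}
\qquad
Q_X(z,\theta)=\sum_{i=1}^n\psi(z_i\,\theta\cdot x_i)-\frac\lambda2\|\theta\|^2 .
\end{equation}
\emph{Trimmed rerandomization} takes $\gamma=\epsilon/16$ and
\[
P_X(z)\propto\exp\{-H_X(z)\},\qquad H_X(z)=\sup_\theta Q_X(z,\theta).
\]
Since $H_X\ge0$, this is again a rerandomization scheme, with acceptance probability $\exp(-H_X)$. Theorem \ref{thm:main} is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0<\epsilon\le1$ and $\lambda\ge C_0(\log n)/\epsilon^2$. Trimmed rerandomization is symmetric and satisfies $\epsilon$-DP. For every $X$ with columns in the unit ball, the total variation distance between $P_X$ and $G_X$ is at most $n^{-5}$. Moreover, for every $y\in\R^n$,
\begin{equation}\label{eq:ridge}
\E_{P_X}(y\cdot z)^2\le\Big(1+\frac{C\log n}{\lambda}+\frac{C}{n^3}\Big)L_\lambda(y).
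\end{equation}
\end{theorem}

The reason the dimension disappears is cancellation. Lower bounds for pure DP rest on small groups of subjects who all push a sum in one direction. In a randomized design, each subject's contribution carries a random sign. Some groups will have aligned signs by chance, but a group affects \eqref{eq:Q} only if some $\theta$ separates it from the other subjects. Lemma \ref{lem:reg} shows that, with high probability, the gain from separating any group is smaller than the penalty $7\gamma$ per member plus the quadratic cost of doing so.

Modifying a mechanism away from typical inputs is a known route to pure DP (e.g., Borgs et al., 2018). Here the design supplies the randomness that defines what is typical, so the conclusion holds for every dataset.

\subsection{Optimality}

Theorem \ref{thm:minimax} shows that the better of our two designs is optimal, and that relaxing pure DP to $(\epsilon,1/n)$-DP gains only a constant factor. It also gives the optimal bound for the worst-balanced coordinate, which is the purely private form of the Koml\'os problem in discrepancy theory.

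\begin{theorem}\label{thm:minimax}
Let $n\ge n_0$, $n^{-1/3}\le\epsilon\le1$ and $0\le\delta\le1/n$. With infima over all $(\epsilon,\delta)$-DP designs, and up to absolute constant factors,
\[
\inf_PV(P)\asymp\frac{\min(d,\log n)}{\epsilon^2}\quad(d\ge1),
\qquad
\inf_P\sup_X\E_{P_X}\|S\|_\infty\asymp\frac{\log n}{\epsilon}\quad(d\ge n).
\]
\end{theorem}

In particular, no design with $V=O(1)$ satisfies even $(1,1/n)$-DP when $n$ and $d$ are large.

\section{DP Designs for Sequential Enrollment}\label{sec:seq}

Many trials must assign each subject on arrival. We now construct a private biased coin for this setting. The horizon $n$ is known, and the covariate sequence is arbitrary but does not react to the assignments.

\subsection{A Biased Coin with Discounted Blocks}

For $t\ge1$, let $2^{h(t)}$ be the largest power of two dividing $t$. Define the block $B_t=\{t-2^{h(t)}+1,\dots,t\}$. Let $X_t$ be $X$ with the columns outside $B_t$ set to zero. Start from $w_0=0$, and do the following for $t=1,\dots,n$.
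\begin{enumerate}
\item Clip $-x_t\cdot w_{t-1}$ to the interval $[-\epsilon/4,\epsilon/4]$, and draw $z_t\in\{-1,1\}$ with that mean.
\item Draw $\theta_t\in\R^d$. In the \emph{trimmed version}, its density is proportional to $\exp Q_{X_t}(z,\theta)$ with $\gamma=\epsilon/(48J)$. In the \emph{Gaussian version}, $\theta_t\sim N(X_tz/\lambda,\,I/\lambda)$.
\item Set $w_t=w_{t-2^{h(t)}}+\theta_t/\{h(t)+2\}$.
\end{enumerate}

Step 2 uses only the subjects in $B_t$, so the design is sequential. If step 3 used equal weights, the Gaussian version would feed the usual tree estimate of the running imbalance into a self-balancing walk. Our weights discount the longer blocks. As the proof shows, each update then averages the components of the imbalance, and this averaging absorbs the fresh privacy noise.

\begin{theorem}\label{thm:seq}
Let $d\ge1$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $\lambda\ge C_0(\log n)^4/\epsilon^2$, the trimmed version satisfies $\epsilon$-DP.
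\item[(b)] If $\lambda\ge C_0(\log n)/\epsilon^2$, the Gaussian version satisfies $\epsilon^2/2$-zCDP. It uses $O(nd)$ arithmetic operations and scalar random draws.
\end{enumerate}
In both cases the design is symmetric. With $\Lambda=(J+1)\lambda$, for every $X$ with columns in the unit ball and every $y\in\R^n$,
\[
\E(y\cdot z)^2\le\Big(1+\frac2\lambda+\frac C{n^3}\Big)L_\Lambda(y).
\]
\end{theorem}

The smallest permitted $\lambda$ gives $V\le C(\log n)^5/\epsilon^2$ in case (a) and $V\le C(\log n)^2/\epsilon^2$ in case (b). Setting later covariates to zero shows that the same bounds hold at each fixed interim time.

\subsection{The Cost of Assigning on Arrival}

Theorem \ref{thm:seqlow} shows that the Gaussian version is optimal under zCDP. It also shows that, under pure DP, sequential designs are worse than batch designs by an unbounded factor.

\begin{theorem}\label{thm:seqlow}
Let $n\ge n_0$, $d\ge1$ and $n^{-1/3}\le\epsilon\le1$. Every sequential design that satisfies $\epsilon^2/2$-zCDP, and hence every sequential $\epsilon$-DP design, has $V\ge c(\log n)^2/\epsilon^2$.
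\end{theorem}

The factor $(\log n)^2$ also governs the mean squared error of private continual counting (Henzinger et al., 2023). A design releases no counts, so we give a direct proof. It uses a score identity in the spirit of Cai et al.\ (2021).

\section{Testing Fisher's Sharp Null under a DP Design}\label{sec:frt}

The sharp null states that $\tau_i=0$ for all $i$. Its confidential $p$-value is
\[
p_{\rm FRT}=\Pr(z'\cdot Y^{\rm obs}\ge z\cdot Y^{\rm obs}\mid z),\qquad z'\sim P_X .
\]
The reference distribution now depends on all covariates and outcomes, and not just on a total number of successes. However, a private design lets us publish draws from it.

Fix a Monte Carlo size $R$, and let $\epsilon_0=\epsilon/\{2(R+1)\}$. Draw $z^{(0)},\dots,z^{(R)}$ independently from an $\epsilon_0$-DP design, and run the experiment with $z=z^{(0)}$. For $b=0,\dots,R$, let $\tilde T_b$ be $z^{(b)}\cdot Y^{\rm obs}$ plus independent Laplace noise with scale $1/\epsilon_0$. Release all the $z^{(b)}$ and $\tilde T_b$, together with
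\[
\tilde p=\frac{1+\#\{b\ge1:\tilde T_b\ge\tilde T_0\}}{R+1}.
\]

\begin{theorem}\label{thm:frt}
(a) The release satisfies $\epsilon$-DP with respect to the records $(x_i,Y_i(1),Y_i(0))$. Under the sharp null, $\tilde p$ is uniform on $\{1/(R+1),2/(R+1),\dots,1\}$.

(b) Use trimmed rerandomization with budget $\epsilon_0$ and $\lambda=C_0(\log n)/\epsilon_0^2$. Let $n\to\infty$, with $d$ and $\epsilon\le1$ varying freely, subject to $R\to\infty$ and $\lambda=o(n)$. Suppose that
\[
L_\lambda(\mu)/n\to v>0,\qquad\sqrt n\,\tau\to\tau_0\in\R,\qquad\sum_i\tau_i^2=o(n).
\]
Then $\tilde p-p_{\rm FRT}\to0$ in probability. For $0<\alpha<1$ and $\Phi$ the standard normal distribution function,
\[
\Pr(\tilde p\le\alpha)\to\Phi\Big\{\frac{\tau_0}{2\sqrt v}-\Phi^{-1}(1-\alpha)\Big\}.
\]
\end{theorem}

A suitable $R$ exists whenever $n\epsilon^2/\log n\to\infty$. Suppose also that a least squares coefficient $\hat\beta$ of $\mu$ on the covariates has $\lambda\|\hat\beta\|^2=o(n)$. Then $v$ is the limiting residual mean square of that regression, which is the variance that perfect balance would leave. Under complete randomization with equal arms, the corresponding quantity is the total variance of $\mu$. Thus, when the covariates include an intercept and explain a positive fraction of that variance, the private test has greater limiting power against $\tau_0>0$ than the non-private FRT in a completely randomized experiment.

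\section{Discussion}\label{sec:disc}

An experimenter can balance any number of confidential covariates of bounded joint norm, publish the assignments, and report an exact randomization test, all under pure DP. For batch enrollment, the cost is a ridge penalty of order $(\log n)/\epsilon^2$. Theorem \ref{thm:minimax} shows that this order cannot be improved when $d\ge\log n$ and $\epsilon\ge n^{-1/3}$.

The results have several limitations. The criterion \eqref{eq:Q} is not concave in $\theta$, and we have no polynomial-time exact sampler for either trimmed design. We have not optimized the constants or studied performance at the sample sizes of typical trials. The arms need not have exactly equal sizes, although an intercept among the covariates keeps them close. The test divides its budget among $R+1$ draws, which is harmless in the limit but likely wasteful in practice.

Two questions seem most important. The first is whether a polynomial-time design can achieve dimension-free balance under pure DP. The second is the exact power of $\log n$ for purely private sequential designs, which we have placed between two and five.

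\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. \emph{STOC}.

Arbour, D., Dimmery, D., Mai, T. and Rao, A. (2022). Online balanced experimental design. \emph{ICML}.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Mathematische Annalen} 296, 625--635.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.

Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.

Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics} 49, 2825--2850.

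Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics.

Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. \emph{ACM Transactions on Information and System Security} 14(3).

Dupr\'e la Tour, M. (2026). Differentially private multicolor discrepancy and fair division of indivisible goods. arXiv:2609.15372.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. \emph{STOC}.

Guo, H., Spielman, D. A. and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.

Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association} 119, 2934--2946.

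Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. \emph{SODA}.

Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. \emph{SODA}.

Kim, I. and Schrab, A. (2025). Differentially private permutation tests. \emph{Journal of the American Statistical Association}. doi:10.1080/01621459.2025.2610033.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing} 41, 3397--3415.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics} 40, 1263--1282.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31, 103--115.

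Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Sun, Q. and Reiter, J. P. (2025). Differentially private tests of Fisher's sharp null hypothesis for binary outcomes. arXiv:2511.20884.

Zhou, Y., Wang, Z., Qiao, X. and Li, D. (2026). Differentially private adaptive Neyman allocation for sequential experiments. arXiv:2612.46313.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section \ref{sec:lemmas} establishes the supporting lemmas. Section \ref{sec:proofs} proves the theorems in the order in which they were stated.

\section{Supporting Theory}\label{sec:lemmas}

We use two classical results. First, marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Second, if $g\sim N(0,I/\lambda)$ and $\Pr(g\in\mathcal K)\ge1/2$, then $\Pr\{{\rm dist}(g,\mathcal K)>s\}\le e^{-\lambda s^2/2}$ for $s\ge0$ (Borell, 1975).

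\subsection{Gaussian Rerandomization}

Lemma \ref{lem:gauss} is an analogue for the cube of the fact that shifting a lattice cannot increase its Gaussian mass (Banaszczyk, 1993). Fourier representations of signed sums like the one below appear in Hoberg and Rothvoss (2019).

\begin{lemma}\label{lem:gauss}
Let $0<r\le\pi/12$ and $\kappa=\sec^2(3r)\le2$. Suppose that
\[
\eta=\min\{2ne^{-\lambda r^2/2},\ 5^de^{-\lambda r^2/8}\}\le1/4 .
\]
Then, for all $\rho,t\in\R^n$ and $s\in\R^d$,
\begin{align}
\sum_ze^{\rho\cdot z}k_\lambda(Xz-s)&\le\frac{e^{\kappa\|\rho\|^2/2}}{1-2\eta}\sum_zk_\lambda(Xz),\label{eq:shift}\\
\E_{G_X}e^{t\cdot z}&\le\frac{e^{\kappa L_\lambda(t)/2}}{1-2\eta}.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Let $g\sim N(0,I_d/\lambda)$, $\xi_i=g\cdot x_i$ and $\Omega=\{\max_i|\xi_i|\le r\}$. For $a\in(0,\infty]$, put
\[
F_a(t)=\E\prod_i\cos(\xi_i+t_i)\one(|\xi_i+t_i|\le a),\qquad\Gamma=F_{3r}(0)>0 .
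\]
The proof has four steps.

First, we bound $F_{3r}$. The function $e^{u^2/2}\cos(u)\one(|u|\le3r)$ is even and log-concave. The quadratic form $\lambda\|g\|^2+\|X^\top g+t\|^2-L_\lambda(t)$ in $(g,t)$ is nonnegative, hence convex. So $F_{3r}(t)e^{L_\lambda(t)/2}$ is a marginal of an even log-concave function of $(g,t)$. It is therefore largest at $t=0$, which gives
\begin{equation}\label{eq:prek}
F_{3r}(t)\le\Gamma e^{-L_\lambda(t)/2}.
\end{equation}

Second, we control the contribution of $\Omega^c$. Fix $\rho$, and define
\[
f_i(u)=(\cos^2u+\sinh^2\rho_i)^{1/2},\qquad\Pi_t=\prod_if_i(\xi_i+t_i),\qquad M_\rho=\sup_t\E\,\Pi_t<\infty .
\]
For $\|v\|\le1$ and $b>0$, translating $g$ gives
\[
\E\{\one(v\cdot g>b)\Pi_t\}\le e^{-\lambda b^2}\E(e^{\lambda b\,v\cdot g}\Pi_t)
\le e^{-\lambda b^2/2}\,\E\,\Pi_{t+bX^\top v}\le e^{-\lambda b^2/2}M_\rho .
\]
The event $\Omega^c$ is covered by these events with $v=\pm x_i$ and $b=r$. It is also covered by those with $b=r/2$ and $v$ in a $1/2$-net of the unit sphere, which needs at most $5^d$ points. Hence
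\begin{equation}\label{eq:out}
\E(\one_{\Omega^c}\Pi_t)\le\eta M_\rho\qquad\text{for all }t .
\end{equation}

Third, we bound $M_\rho$. Each $f_i(u)$ is a nonincreasing function of the distance from $u$ to $\pi\mathbb Z$, so we may take $|t_i|\le\pi/2$. Obtain $t'$ from $t$ by setting to zero each coordinate with $|t_i|>2r$. On $\Omega$, we have $\Pi_t\le\Pi_{t'}$ and $|\xi_i+t_i'|\le3r$ for all $i$. For $|u|\le3r$, Bernoulli's inequality gives
\[
f_i(u)\le\cos(u)(1+\kappa\sinh^2\rho_i)^{1/2}\le\cos(u)(\cosh\rho_i)^\kappa\le\cos(u)e^{\kappa\rho_i^2/2}.
\]
Thus $\E\,\Pi_t\le\eta M_\rho+e^{\kappa\|\rho\|^2/2}F_{3r}(t')$. By \eqref{eq:prek}, it follows that $M_\rho\le e^{\kappa\|\rho\|^2/2}\Gamma/(1-\eta)$. Taking $\rho=0$ in \eqref{eq:out} now shows that
\begin{equation}\label{eq:cells}
|F_a(t)-F_\infty(t)|\le\frac{\eta\,\Gamma}{1-\eta}\qquad\text{if }a\ge3r\text{ and }\|t\|_\infty\le2r ,
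\end{equation}
because the two integrands agree on $\Omega$.

Finally, we use $k_\lambda(s)=\E e^{{\rm i}g\cdot s}$ and $|\cosh(\rho_i+{\rm i}u)|=f_i(u)$. These give
\[
2^{-n}\sum_ze^{\rho\cdot z}k_\lambda(Xz-s)=\E\Big\{e^{-{\rm i}g\cdot s}\prod_i\cosh(\rho_i+{\rm i}\xi_i)\Big\}\le M_\rho .
\]
Also, $2^{-n}\sum_zk_\lambda(Xz)=F_\infty(0)\ge\Gamma(1-2\eta)/(1-\eta)$ by \eqref{eq:cells}. This proves \eqref{eq:shift}. For \eqref{eq:mgf}, write $t=\rho+X^\top\beta$ with $\beta$ the ridge minimizer, and use $e^{\beta\cdot S}k_\lambda(S)=e^{\lambda\|\beta\|^2/2}k_\lambda(S-\lambda\beta)$.
\end{proof}

Under the conditions of the lemma, \eqref{eq:mgf} and Chernoff's bound give
\begin{equation}\label{eq:tail}
G_X(|\beta\cdot S|>u)\le4e^{-u^2/(4\lambda)}\qquad(\|\beta\|\le1,\ u>0).
\end{equation}

\begin{lemma}\label{lem:clt}
Suppose that $n\to\infty$, $\lambda/\log n\to\infty$, $y\in[0,1]^n$ and $L_\lambda(y)\to\infty$. Then $y\cdot z/\sqrt{L_\lambda(y)}$ converges in distribution to $N(0,1)$ under $G_X$.
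\end{lemma}

\begin{proof}
Fix $s\in\R$ and put $t=sy/\sqrt{L_\lambda(y)}$. Write $t=\rho+X^\top\beta$ with $\|\rho\|^2+\lambda\|\beta\|^2=L_\lambda(t)=s^2$. Then $\|t\|_\infty\to0$ and $\|\rho\|_\infty\le\|t\|_\infty+|s|/\sqrt\lambda\to0$. Let $r\to0$ so slowly that $\eta\to0$ and $\|t\|_\infty\le2r$. Then $\kappa\to1$.

The characteristic function at $s$ is $F_\infty(t)/F_\infty(0)$. By \eqref{eq:cells}, it differs by $o(1)$ from both $F_{3r}(t)/\Gamma$ and $F_{\pi/2}(t)/\Gamma$. The first of these is at most $e^{-s^2/2}$, by \eqref{eq:prek}. For the second, translate $g$ by $\beta$ and discard part of the nonnegative integrand. For large $n$, this gives
\[
F_{\pi/2}(t)\ge e^{-\lambda\|\beta\|^2/2}\,\E\Big\{e^{\lambda\beta\cdot g}\prod_i\cos(\xi_i+\rho_i)\one(|\xi_i|\le3r)\Big\}.
\]
Average the integrand over $g$ and $-g$, and bound the arithmetic mean below by the geometric mean. For $|u|\le3r$,
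\[
\cos(u+\rho_i)\cos(u-\rho_i)=\cos^2u-\sin^2\rho_i\ge(1-\kappa\rho_i^2)\cos^2u .
\]
Hence $F_{\pi/2}(t)/\Gamma\ge e^{-\lambda\|\beta\|^2/2}\prod_i(1-\kappa\rho_i^2)^{1/2}$, which tends to $e^{-s^2/2}$.
\end{proof}

\subsection{Cancellation over Separable Groups}

Call $z$ \emph{regular} for $X$ if, for every $\phi\in\R^d$ and every set $I\supseteq\{i:|\phi\cdot x_i|>1\}$,
\begin{equation}\label{eq:reg}
\sum_{i\in I}z_i\,\phi\cdot x_i\le3|I|+770(\log n)\|\phi\|^2 .
\end{equation}
The proof that most assignments are regular combines a Gaussian change of measure, as in Catoni (2007), with a multiscale form of matching pursuit (Mallat and Zhang, 1993).

\begin{lemma}\label{lem:reg}
Let $\nu$ be a measure on $\{-1,1\}^n$ with $\int e^{t\cdot z}d\nu\le2e^{\|t\|^2}$ for all $t$. For any $X$ with columns in the unit ball, the irregular $z$ have $\nu$-measure at most $n^{-10}$.
\end{lemma}

\begin{proof}
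We first treat one fixed set $D$ of subjects. Fix $b,u>0$. Let $\pi_0=N(0,I_d/b^2)$ and $f(\theta)=\sum_{i\in D}\{z_i\,\theta\cdot x_i-(\theta\cdot x_i)^2\}$. By Fubini's theorem and Markov's inequality, $\int e^fd\pi_0\le e^u$ outside a set of $z$ of measure at most $2e^{-u}$. Off that set, Jensen's inequality gives $\int f\,d\pi_1-{\rm KL}(\pi_1\|\pi_0)\le u$ for every $\pi_1=N(\phi/b^2,I_d/b^2)$. The divergence is $\|\phi\|^2/(2b^2)$. If $|\phi\cdot x_i|\le b$, then $\int(\theta\cdot x_i)^2d\pi_1\le2/b^2$. Multiplying by $b^2$, we obtain
\begin{equation}\label{eq:oneD}
\sum_{i\in D}z_i\,\phi\cdot x_i\le2|D|+\tfrac12\|\phi\|^2+b^2u
\quad\text{for all $\phi$ with }\max_{i\in D}|\phi\cdot x_i|\le b .
\end{equation}

Next we decompose $I$. If $\|\phi\|>n$, then \eqref{eq:reg} holds because its left side is at most $n\|\phi\|\le\|\phi\|^2$. So let $\|\phi\|\le n\le2^J$. We build approximations $\phi_J=0,\phi_{J-1},\dots,\phi_0$ to $\phi$. At level $j$, start from $\phi'=\phi_{j+1}$. While some $i$ has $|(\phi-\phi')\cdot x_i|>2^j$, add $\pm2^jx_i$ to $\phi'$, using the sign of $(\phi-\phi')\cdot x_i$. Call the final vector $\phi_j$, so that
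\[
\max_i|(\phi-\phi_j)\cdot x_i|\le2^j\qquad(0\le j\le J).
\]
Each update at level $j$ lowers $\|\phi-\phi'\|^2$ by at least $4^j$. Let $M_j$ count the updates at levels $j$ and above. Summing a geometric series gives
\begin{equation}\label{eq:budget}
\sum_{j=0}^{J-1}4^jM_j\le\tfrac43\|\phi\|^2 .
\end{equation}
Put $A_j=\{i:|\phi_j\cdot x_i|>2^{j+1}\}$ and $D_j=A_j\setminus\bigcup_{l>j}A_l$. The sets $D_0,\dots,D_{J-1}$ are disjoint subsets of $I$. A subject in $D_j$ lies outside $A_{j+1}$, so $|\phi\cdot x_i|\le6\cdot2^j$. A subject in none of the $D_j$ lies outside $A_0$, so $|\phi\cdot x_i|\le3$.

Finally we take a union bound. The set $D_j$ is determined by $j$ and the list of the first $M_j$ updates, and it is empty if $M_j=0$. An update consists of a level, a subject and a sign, so there are at most $(2nJ)^M\le n^{3M}$ lists of length $M$. For every $j$ and every list of length $M\ge1$, impose \eqref{eq:oneD} on the resulting set, with $b=6\cdot2^j$ and $u=16M\log n$. The exceptional measure is at most $2J\sum_{M\ge1}n^{-13M}\le n^{-10}$. For all other $z$, the left side of \eqref{eq:reg} is at most
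\[
3|I|+\frac J2\|\phi\|^2+576(\log n)\sum_j4^jM_j .
\]
The claim follows from \eqref{eq:budget} and $J\le3\log n$.
\end{proof}

\subsection{The Effect of Trimming}

Lemma \ref{lem:trim} shows that trimming has almost no effect at regular, balanced assignments. Lemma \ref{lem:env} bounds the weight that it can give to all other assignments.

\begin{lemma}\label{lem:trim}
Let $0<\gamma\le1$ and $\lambda\ge C_2(\log n)/\gamma^2$. Suppose that $z$ is regular for $X$ and that $\max_i|x_i\cdot S|\le\gamma\lambda/2$. Then $H_X(z)=\|S\|^2/(2\lambda)$. Moreover, the law with density proportional to $\exp Q_X(z,\cdot)$ is within $n^{-10}$ of $N(S/\lambda,I/\lambda)$ in total variation.
\end{lemma}

\begin{proof}
Write $\theta=S/\lambda+\phi$ and $I=\{i:|\theta\cdot x_i|>\gamma\}$. Then
\[
Q_X(z,\theta)=\frac{\|S\|^2}{2\lambda}-\frac\lambda2\|\phi\|^2+W(\phi),
\qquad W(\phi)=-\sum_{i\in I}(z_i\,\theta\cdot x_i+7\gamma).
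\]
The function $W$ vanishes on $\mathcal K=\{\phi:\max_i|\phi\cdot x_i|\le\gamma/2\}$. Let $\phi'$ be $\phi$ minus its projection onto $\mathcal K$. Then $|(\theta-\phi')\cdot x_i|\le\gamma$ for all $i$, and so $|\phi'\cdot x_i|\le2\gamma$ for $i\notin I$. Applying \eqref{eq:reg} to $-\phi'/(2\gamma)$ gives, for large $C_2$,
\[
W(\phi)\le\gamma|I|+\Big\{6\gamma|I|+\frac{385\log n}{\gamma}\|\phi'\|^2\Big\}-7\gamma|I|
\le\frac\lambda8\,{\rm dist}(\phi,\mathcal K)^2 .
\]
Since ${\rm dist}(\phi,\mathcal K)\le\|\phi\|$, the supremum of $Q_X$ is attained at $\phi=0$. This proves the first claim.

Now let $\phi\sim N(0,I/\lambda)$, and put $\zeta=\Pr(\phi\notin\mathcal K)\le2ne^{-\gamma^2\lambda/8}\le1/2$. Borell's inequality gives $\E e^{2W}\le\E\exp\{\lambda\,{\rm dist}(\phi,\mathcal K)^2/4\}\le2$. The total variation distance in question is at most $\E|e^W-1|$. By the Cauchy--Schwarz inequality, this is at most $\zeta+\sqrt{2\zeta}$, which is below $n^{-10}$ for large $C_2$.
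\end{proof}

\begin{lemma}\label{lem:env}
Suppose that $\gamma^2\lambda\ge1$. There is a measure $m$ on $\R$, of total mass at most $1+13e^{-\gamma^2\lambda/2}$, such that for all $z$,
\[
e^{-H_X(z)}\le\int k_\lambda(Xz-Xv)\,m^{\otimes n}(dv).
\]
\end{lemma}

\begin{proof}
Restrict the supremum defining $H_X$ to vectors $\theta$ with $\max_i|\theta\cdot x_i|\le\gamma$. By Lagrange duality for this concave quadratic program,
\begin{equation}\label{eq:lasso}
H_X(z)\ge\min_{u\in\R^n}\Big\{\frac{\|S-Xu\|^2}{2\lambda}+\gamma\|u\|_1\Big\}.
\end{equation}
Put $v_j=\gamma\lambda+j/\gamma$ for integers $j\ge0$. Let $m$ have mass one at zero and mass $4e^{-\gamma^2\lambda/2-j}$ at each of $\pm v_j$. We claim that for all $s\in\R^d$, $\|x\|\le1$ and $u\in\R$,
\begin{equation}\label{eq:line}
e^{-\gamma|u|}k_\lambda(s-ux)\le\int k_\lambda(s-vx)\,m(dv).
\end{equation}
Applying \eqref{eq:line} successively to each coordinate of a minimizer in \eqref{eq:lasso} proves the lemma.

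By symmetry, take $u\ge0$. Write $f(v)=\log k_\lambda(s-vx)=f(0)+av-bv^2/2$, where $0\le b\le1/\lambda$. If $f(u)-\gamma u\le f(0)$, the atom at zero suffices. Otherwise $a-bu/2>\gamma$, and there are two cases.

If $u\le v_0$, then
\[
f(v_0)-f(u)=(v_0-u)(a-bu/2-bv_0/2)\ge\gamma(v_0-u)/2 .
\]
So $f(u)-\gamma u\le f(v_0)-\gamma^2\lambda/2$, and the atom at $v_0$ suffices.

If $v_j\le u\le v_{j+1}$, then $f(u)\le f(v_l)+b/(8\gamma^2)\le f(v_l)+1/8$ for some $l\in\{j,j+1\}$. Also $\gamma u\ge\gamma^2\lambda+l-1$. Since $e^{9/8}<4$, the atom at $v_l$ suffices.
\end{proof}

\subsection{From Exponential Moments to Variances}

\begin{lemma}\label{lem:var}
Let $\lambda\ge1$ and $1\le\kappa\le2$. Let $\nu$ be a measure on $\{-1,1\}^n$ with mass at least $1-n^{-10}$, and suppose that $\int e^{t\cdot z}d\nu\le(1+4n^{-10})e^{\kappa L_\lambda(t)/2}$ for all $t$. If a distribution $P$ has $\sum_z\{P(z)-\nu(z)\}_+\le n^{-5}$, then $\E_P(y\cdot z)^2\le(\kappa+Cn^{-3})L_\lambda(y)$ for all $y$.
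\end{lemma}

\begin{proof}
For $y\ne0$, choose $s$ with $\kappa s^2L_\lambda(y)=n^{-5}$. Average the hypothesis over $t=\pm sy$ and use $\cosh u\ge1+u^2/2$. This gives $\int(y\cdot z)^2d\nu\le\kappa(1+Cn^{-5})L_\lambda(y)$. The eigenvalues of $X^\top X$ are at most $n$, so $(y\cdot z)^2\le n\|y\|^2\le2n^2L_\lambda(y)$. The excess of $P$ over $\nu$ therefore contributes at most $2n^{-3}L_\lambda(y)$.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:direct}}

Put $\gamma=\epsilon/4$, so that $\gamma^2\lambda=C_1d$. One subject changes $H^\circ$ by at most $2\gamma$, which proves $\epsilon$-DP.

For large $C_1$, Lemma \ref{lem:gauss} applies with $r=\pi/12$. Let $Z=\sum_zk_\lambda(Xz)$. Since $H^\circ\le\|S\|^2/(2\lambda)$, the normalizing constant of $P^\circ_X$ is at least $Z$. When $\|S\|\le\gamma\lambda$, we have $H^\circ=\|S\|^2/(2\lambda)$. By \eqref{eq:tail}, these assignments contribute at most $C\lambda$ to $\E(\beta\cdot S)^2$ for $\|\beta\|\le1$.

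For $j\ge1$, consider the shell $j\gamma\lambda<\|S\|\le(j+1)\gamma\lambda$. There $H^\circ\ge\gamma\|S\|/2\ge jC_1d/2$. The shell is covered by $\{1+2(j+1)\sqrt{C_1}\}^d$ balls of radius $\sqrt{\lambda d}$. By \eqref{eq:shift}, each ball contains $Xz$ for at most $2e^{d/2}Z$ assignments. The shells therefore contribute at most
\[
2\lambda\sum_{j\ge1}(j+1)^2C_1d\,\Big[e^{(1-jC_1)/2}\{1+2(j+1)\sqrt{C_1}\}\Big]^d .
\]
For large $C_1$, this is at most $C\lambda$, uniformly in $d$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The function $\psi$ takes values in $[-7\gamma,\gamma]$. So one subject changes $Q_X$, and hence $H_X$, by at most $8\gamma=\epsilon/2$. This proves $\epsilon$-DP. Symmetry follows from $Q_X(-z,-\theta)=Q_X(z,\theta)$.

Take $r=\sqrt{24(\log n)/\lambda}$, which is at most $\pi/12$ for large $C_0$. In Lemma \ref{lem:gauss}, we then have $\eta\le n^{-10}$ and $\kappa\le1+C(\log n)/\lambda$. Let $\mathcal G$ be the set of regular $z$ with $\max_i|x_i\cdot S|\le\gamma\lambda/2$. By \eqref{eq:mgf}, Lemma \ref{lem:reg} applies to $G_X$. Together with \eqref{eq:tail}, it gives $G_X(\mathcal G^c)\le2n^{-10}$ for large $C_0$.

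On $\mathcal G$, Lemma \ref{lem:trim} gives $e^{-H_X(z)}=k_\lambda(Xz)$. Put $p=13e^{-\gamma^2\lambda/2}$, which is at most $n^{-11}$ for large $C_0$. Lemma \ref{lem:env} and \eqref{eq:shift} give
\[
\sum_ze^{-H_X(z)}\le\frac{(1+p)^n}{1-2\eta}\sum_zk_\lambda(Xz).
\]
Thus $P_X(z)\ge(1-2\eta-np)G_X(z)$ on $\mathcal G$. The total variation distance is at most $5n^{-10}\le n^{-5}$. Lemma \ref{lem:var} with $\nu=G_X$ now gives \eqref{eq:ridge}. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound on $V$ follows from Theorems \ref{thm:direct} and \ref{thm:main}. For the coordinate bound, use trimmed rerandomization with the smallest permitted $\lambda$. A row of $X$ with squared norm at most $1/n$ yields a coordinate of $S$ that is at most one in absolute value. There are at most $n^2$ other rows. So \eqref{eq:tail} and a union bound give $\E_{G_X}\|S\|_\infty\le C\sqrt{\lambda\log n}$. Passing to $P_X$ adds at most $n^{-4}$.

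For the lower bounds, we adapt the packing method of Hardt and Talwar (2010) to signs chosen by the mechanism. Let $D\ge1$ be an integer with $7D\,64^D\le n\epsilon^2$, and put $N=64^D$. Let $v_1,\dots,v_N$ lie in the Euclidean unit ball, with pairwise distances at least $s$ in some norm $\|\cdot\|_*$. We claim that some $X$ with columns in $\{0,\pm v_1,\dots,\pm v_N\}$ has
\begin{equation}\label{eq:pack}
P_X\{\|S\|_*\ge sD/(2\epsilon)\}\ge1/2 .
\end{equation}

Put $q=\lfloor D/\epsilon\rfloor\ge D/(2\epsilon)$ and $m=\lceil6q/\epsilon\rceil\le7D/\epsilon^2$. Form $N$ disjoint groups of $m$ subjects. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Give subject $i$ in group $a$ the covariate $\sigma_iv_a$, and give the remaining subjects covariate zero. Put $u_i=z_i\sigma_i$, and let $K_a$ be the sum of $u_i$ over group $a$. Then $S=\sum_aK_av_a$ is a function of $u$. Write $u^i$ for $u$ with coordinate $i$ reversed. Applying DP to the reversal of $\sigma_i$ and averaging over $\sigma$ gives, for every set $F$,
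\begin{equation}\label{eq:flip}
\Pr(u\in F)\le e^\epsilon\Pr(u^i\in F)+\delta .
\end{equation}

Fix $a$, and define $F_j=\{\|S+2jv_a\|_*<sq,\ K_a\ge-2j\}$. On $F_j$, group $a$ has at least $m/2-j$ positive coordinates, and reversing any one of them leads into $F_{j+1}$. On $F_{j+1}$, the group has at most $m/2+j+1$ negative coordinates. Apply \eqref{eq:flip} to $F_j\cap\{u_i=1\}$ and sum over the group. This gives
\[
(m/2-j)\Pr(F_j)\le e^\epsilon(m/2+j+1)\Pr(F_{j+1})+m\delta .
\]
For $j<q$, our choice of $m$ yields $\Pr(F_j)\le e^{2\epsilon}\Pr(F_{j+1})+3\delta$. Iterating and using $e^{2\epsilon q}\le8^D$, we obtain
\[
\Pr(\|S\|_*<sq,\ K_a\ge0)\le8^D\Big\{\Pr(\|S+2qv_a\|_*<sq)+\frac{3\delta}{2\epsilon}\Big\}.
\]
The same bound holds with $K_a\le0$ and $-v_a$. For either sign, the $N$ balls on the right are disjoint. Summing over $a$ and both signs, and dividing by $N$, gives
\[
\Pr(\|S\|_*<sq)\le\frac2{8^D}+\frac{3\cdot8^D\delta}{\epsilon}\le\frac14+\frac3{\sqrt{7n}}\le\frac12 .
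\]
Here we used $8^D\le\epsilon\sqrt{n/7}$ and $\delta\le1/n$. Some value of $\sigma$ therefore satisfies \eqref{eq:pack}.

Since $n\epsilon^2\ge n^{1/3}$ and $n\ge n_0$, every integer $D$ from $1$ to $\lfloor c\log n\rfloor$ is permitted. For $V$, take $D=\min(d,\lfloor c\log n\rfloor)$. By comparing volumes, the unit ball of $\R^D$ contains $64^D$ points at mutual distance at least $1/64$. So \eqref{eq:pack} gives $\E\|S\|^2\ge cD^2/\epsilon^2$, and one of the $D$ coordinates has mean square at least $cD/\epsilon^2$. For the coordinate bound, take $D=\lfloor c\log n\rfloor$, the maximum norm, $s=1$, and $N\le n\le d$ standard basis vectors. \qed

\subsection{Proof of Theorem \ref{thm:seq}}

The proof has three parts: privacy, balance of the Gaussian version, and a coupling of the two versions.

\emph{Privacy.} We show that the whole transcript $(z_t,\theta_t)_{t\le n}$ is private. Given the preceding transcript, $x_i$ affects only the law of $z_i$ and the laws of those $\theta_t$ with $i\in B_t$. Blocks of equal length are disjoint, so there are at most $J$ such $t$. The draw of $z_i$ satisfies pure DP with parameter $\log\{(1+\epsilon/4)/(1-\epsilon/4)\}\le2\epsilon/3$. Each trimmed draw satisfies $16\gamma$-DP, and $16\gamma J=\epsilon/3$. Each Gaussian draw satisfies $(2/\lambda)$-zCDP, and $2\epsilon^2/9+2J/\lambda\le\epsilon^2/2$ for large $C_0$. Composition gives both privacy claims.

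Reversing the signs of all $z_t$ and $\theta_t$ preserves the law of the transcript, so the design is symmetric. Each block sum is a difference of two of the running sums $S_t=\sum_{i\le t}z_ix_i$, which gives the operation count.

\emph{Balance of the Gaussian version.} The vector $N_t=\lambda\theta_t-X_tz$ has law $N(0,\lambda I)$ and is independent of all earlier draws. Introduce vectors $U_1,\dots,U_{J+1}$, initially zero. At time $t$, put $q=h(t)+2$ and perform two operations:
\begin{enumerate}
\item[(i)] add $z_tx_t$ to every $U_l$;
\item[(ii)] for each $l<q$, replace $U_l$ by $(l/q)(U_q+N_t)$.
\end{enumerate}
The vector $U_{J+1}$ is never replaced, so it equals $S_t$. We claim that, after time $t$, we have $U_l=l\lambda w_t$ for all $l<q$. Indeed, $U_q$ was last replaced or initialized at time $s=t-2^{h(t)}$. By induction it now equals $q\lambda w_s+X_tz$, and the claim follows from the definition of $w_t$. In particular, $U_1=\lambda w_t$.

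Let $\Delta_l=U_l-U_{l-1}$, with $U_0=0$. Let $E_t$ be the event that no clipping occurs at times $1,\dots,t$, and put $\kappa=\lambda/(\lambda-1)\le1+2/\lambda$. We show that after each operation at time $t$, for all $\rho\in\R^n$ and $\alpha_1,\dots,\alpha_{J+1}\in\R^d$,
\begin{equation}\label{eq:ind}
\E\Big[\one_{E_t}\exp\Big(\sum_{i\le t}\rho_iz_i+\sum_l\alpha_l\cdot\Delta_l\Big)\Big]
\le\exp\Big(\frac\kappa2\sum_{i\le t}\rho_i^2+\frac\lambda2\sum_l\|\alpha_l\|^2\Big).
\end{equation}
This is clear at $t=0$.

Operation (i) adds $z_tx_t$ to $\Delta_1$ and leaves the other differences unchanged. Put $b=\rho_t+\alpha_1\cdot x_t$. The event $E_t$ is determined before $z_t$ is drawn. On it, Hoeffding's lemma bounds the conditional mean of $e^{bz_t}$ by $\exp(-b\,x_t\cdot\Delta_1/\lambda+b^2/2)$, where $\Delta_1$ has its value before the operation. Use $\one_{E_t}\le\one_{E_{t-1}}$, and apply the induction hypothesis with $\alpha_1-bx_t/\lambda$ in place of $\alpha_1$. Then \eqref{eq:ind} follows from
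\[
\lambda\|\alpha_1-bx_t/\lambda\|^2+b^2\le\lambda\|\alpha_1\|^2+2b\rho_t-b^2/\kappa\le\lambda\|\alpha_1\|^2+\kappa\rho_t^2 .
\]

For operation (ii), let $\bar\Delta$ and $\bar\alpha$ denote averages over $l\le q$. The new differences are $\bar\Delta+N_t/q$ for $l<q$, and $\bar\Delta-(q-1)N_t/q$ for $l=q$. Hence
\[
\sum_{l\le q}\alpha_l\cdot\Delta_l^{\rm new}=\sum_{l\le q}\bar\alpha\cdot\Delta_l^{\rm old}+(\bar\alpha-\alpha_q)\cdot N_t .
\]
Integrate over $N_t$, and apply the induction hypothesis with $\bar\alpha$ in place of $\alpha_1,\dots,\alpha_q$. Then \eqref{eq:ind} follows from $q\|\bar\alpha\|^2+\|\bar\alpha-\alpha_q\|^2\le\sum_{l\le q}\|\alpha_l\|^2$.

Using only $\alpha_1$ in \eqref{eq:ind} shows that the first clipping occurs at a given time with probability at most $2e^{-\epsilon^2\lambda/32}$. So $\Pr(E_n^c)\le n^{-10}$ for large $C_0$. Let $\nu$ be the law of $z$ restricted to $E_n$. Take every $\alpha_l$ equal to $\beta$, and note that $\sum_l\Delta_l=S_n$. Optimizing over decompositions $y=\rho+X^\top\beta$ gives
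\begin{equation}\label{eq:seqmgf}
\int e^{y\cdot z}d\nu\le e^{\kappa L_\Lambda(y)/2}\qquad\text{for all }y .
\end{equation}
Lemma \ref{lem:var} now gives the variance bound in case (b).

\emph{Coupling.} In case (a), consider the Gaussian version with the same $\lambda$. By \eqref{eq:ind}, for large $C_0$,
\[
\Pr\Big(E_n,\ \max_{i,t}|x_i\cdot S_t|>\frac{\gamma\lambda}4\Big)\le2n^2\exp\Big\{-\frac{\gamma^2\lambda}{32(J+1)}\Big\}\le n^{-10}.
\]
By \eqref{eq:seqmgf}, Lemma \ref{lem:reg} applies to $\nu$ and each matrix $X_t$. So, with probability at least $1-2n^{-10}-n^{-9}$, the hypotheses of Lemma \ref{lem:trim} hold for every $X_t$. For a given $t$, these hypotheses involve only $z_1,\dots,z_t$.

Run the two versions together. While their transcripts agree, use the same $z_t$ and couple the two draws of $\theta_t$ maximally. By Lemma \ref{lem:trim}, the transcripts differ with probability at most $2n^{-10}+2n^{-9}$. The excess of the trimmed design over $\nu$ is therefore at most $3n^{-10}+2n^{-9}\le n^{-5}$. Lemma \ref{lem:var} completes the proof. \qed

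\subsection{Proof of Theorem \ref{thm:seqlow}}

Let $x_i=\sigma_ie_1$, with independent uniform signs $\sigma_i$. Put $u_i=z_i\sigma_i$ and $S_t=\sum_{i\le t}u_i$. The design is sequential, and the covariates after time $t$ could have been zero. Hence $\E S_t^2\le V$ for every $t$.

Let $p$ be the law of $u$, and let $p^i$ be the law of $u$ with coordinate $i$ reversed. The law $p^i$ is obtained by running the design with $\sigma_i$ reversed and then multiplying $z$ coordinatewise by the original $\sigma$. By zCDP and convexity, ${\rm KL}(p\|p^i)\le\epsilon^2/2$. Define $a_i=\E(u_i\mid u_j,\ j\ne i)$. Then
\[
\E a_i^2=\frac12\sum_u\frac{(p-p^i)^2}{p+p^i}\le\sum_u\big(\sqrt p-\sqrt{p^i}\big)^2\le{\rm KL}(p\|p^i)\le\frac{\epsilon^2}2 .
\]
Moreover, $\E\{S_t(u_i-a_i)\}=(1-\E a_i^2)\one(i\le t)$.

Let $M=\lceil n^{5/6}\rceil$, and define the $n\times n$ matrix $A$ by $A_{ti}=1/(t-i)$ if $|t-i|\ge M$, and $A_{ti}=0$ otherwise. For $n\ge n_0$,
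\begin{equation}\label{eq:corr}
\sum_t\E\big[S_t\{A(u-a)\}_t\big]\ge\frac12\sum_{k=M}^{n-1}\frac{n-k}k\ge cn\log n .
\end{equation}
The partial sums of $\sum_k\sin(k\omega)/k$ are uniformly bounded, so the Toeplitz matrix $A$ has operator norm at most $C$. Thus $\E\|Aa\|^2\le Cn\epsilon^2$.

Summation by parts gives $(Au)_t=\sum_iS_i(A_{ti}-A_{t,i+1})$, where $A_{t,n+1}=0$. The absolute values of these coefficients sum to at most $4/M$. Thus $\E\|Au\|^2\le16nV/M^2$. Applying the Cauchy--Schwarz inequality to \eqref{eq:corr} and dividing by $n$ gives
\[
c\log n\le4V/M+C\epsilon\sqrt V .
\]
So $V\ge c\min\{M\log n,\ (\log n)^2/\epsilon^2\}$. The result follows because $M\ge n^{1/6}/\epsilon^2$. \qed

\subsection{Proof of Theorem \ref{thm:frt}}

(a) Each of the $R+1$ assignments costs $\epsilon_0$. Given the assignments, one record changes each $z^{(b)}\cdot Y^{\rm obs}$ by at most one, so each $\tilde T_b$ also costs $\epsilon_0$. Composition gives $\epsilon$-DP. Under the sharp null, $Y^{\rm obs}=\mu$ is fixed. The $\tilde T_b$ are then independent with a common continuous law, so the rank of $\tilde T_0$ is uniform.

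(b) Since $R\to\infty$, we have $\lambda/\log n\to\infty$. By Lemma \ref{lem:clt} and the total variation bound in Theorem \ref{thm:main}, $z\cdot\mu/\sqrt{nv}$ converges in distribution to $N(0,1)$ under $P_X$. The Laplace noise has variance $2/\epsilon_0^2=o(n)$. Also, $z\cdot Y^{\rm obs}=z\cdot\mu+n\tau/2$. Hence $W_n=z\cdot Y^{\rm obs}/\sqrt{nv}$ converges in distribution to $N\{\tau_0/(2\sqrt v),1\}$, and $\tilde T_0/\sqrt{nv}=W_n+o_p(1)$.

For an independent draw $z'\sim P_X$,
\[
z'\cdot Y^{\rm obs}=z'\cdot\mu+\frac12\sum_iz_i'z_i\tau_i .
\]
By \eqref{eq:ridge}, the last term has conditional mean square at most $C\sum_i\tau_i^2=o(n)$, uniformly in $z$. So, given $z$, the distribution functions of $z'\cdot Y^{\rm obs}/\sqrt{nv}$ and of $\tilde T_1/\sqrt{nv}$ converge to $\Phi$, uniformly in their argument and in $z$. This gives $p_{\rm FRT}=1-\Phi(W_n)+o_p(1)$.

Given $z$ and $\tilde T_0$, the $R$ comparisons that define $\tilde p$ are independent and identically distributed. Since $R\to\infty$, Chebyshev's inequality gives $\tilde p=1-\Phi(W_n)+o_p(1)$ as well. Both claims follow. \qed

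\end{document}
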